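# Sharp Limits for Memoryless Diffusion Samplers under Minimal Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Zhang showed that an ODE step followed by a noising step reaches KL error $\varepsilon^2$ in $\tilde O(d\log^{3/2}(1/\delta)/\varepsilon)$ steps, and asked whether this can be improved. Their sampler is *memoryless*: each step uses only the current iterate and the score there. Their guarantee also holds at every iterate. We prove lower bounds for all samplers with these two properties, allowing any update rule, noise distribution and time grid.

Even with exact scores and Gaussian data, total variation error $d^{-5}$ requires $\Omega(d\log(1/\delta))$ steps. For smaller errors $\varepsilon=e^{-N}$ and nearly Gaussian data, the bound grows by a further factor $(N/\log(dN))^{1/3}$. In fixed dimension we determine the optimal number of steps up to constants: it is of order $N(\log N)^2/\log\log N$ per unit of log noise variance. The best worst-case error after $K$ steps is therefore $\exp(-\Theta(K\log\log K/\log^2K))$. The matching sampler retains a KL guarantee under $L^2$ score error.

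## 1 Introduction

A diffusion model generates data by reversing a noising process with the help of a learned score function [7, 16]. The standard samplers, DDPM [7] and DDIM [15], evaluate the score at the current point, move to a new point at a lower noise level, and discard the evaluation. We call samplers of this form memoryless.

Much recent theory assumes only an $L^2$-accurate score and a finite second moment. In this setting, $\tilde O(d/\varepsilon^2)$ steps give KL error $\varepsilon^2$ with respect to the data smoothed for time $\delta$ [1]. Jain and Zhang [9] reduced this to $\tilde O(d\log^{3/2}(1/\delta)/\varepsilon)$ with a memoryless sampler that follows the Probability Flow ODE and then adds forward noise. They asked whether the dependence on $\varepsilon$ can be improved further.

Faster samplers are known [2, 3, 8, 12], including one with only $\tilde O(\sqrt d)$ score evaluations [2]. They combine several evaluations in each transition, so they leave the following question open.

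> *If each step may use only the current iterate and its score, how far can the dependence on $d$, $\delta$ and $\varepsilon$ be improved?*

We study this question for samplers whose iterates all stay close to the forward marginals, which is what the analysis of [9] proves. We answer it for each parameter separately.

- **Dimension.** The factor $d$ cannot be improved once $\varepsilon\le d^{-5}$, even for Gaussian data and exact scores.
- **Early stopping.** The factor $\log^{3/2}(1/\delta)$ can be lowered to $\log(1/\delta)$, and no further.
- **Accuracy.** The factor $1/\varepsilon$ can be lowered to $N(\log N)^2/\log\log N$, where $N=\log(1/\varepsilon)$, and no further.

The main idea is that the noising process is linear in the data distribution. An accurate transition kernel must then be almost affine in the score, and a kernel that is both affine and nonnegative can remove very little noise.

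### 1.1 Related Work

**Upper bounds.** KL guarantees without smoothness were developed in [4, 1]. The rate $\tilde O(d/\varepsilon)$ was proved in [9] and extended to DDPM in [11]. Second order schemes achieve $\tilde O(d^{5/4}/\sqrt\varepsilon)$ [12] and, with three evaluations per step, $\tilde O(d/\sqrt\varepsilon)$ [8]. Rejection sampling gives $d\,\mathrm{polylog}(d/(\delta\varepsilon))$ evaluations [3]. For sufficiently accurate scores, [2] replaces the factor $d$ by $\sqrt d$.

**Lower bounds for specific samplers.** The closest result is that of Jiao, Zhou and Li [11]. For DDPM with standard coefficients and a Gaussian target, they prove KL error $\Omega(d/K^2)$. The convergence orders of DDIM and of a second order ODE solver are bounded in [10]. These arguments compute the error of a given update. Ours apply to every measurable update, in exchange for requiring accuracy of the intermediate iterates.

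**Lower bounds for all samplers.** Xun and Price [19] proved that $\tilde\Omega(\sqrt d)$ queries are needed. For score error $\varepsilon_{\rm sc}\le\varepsilon$, [2] proves a lower bound of order $\max\{\sqrt{d/\log(e/\varepsilon_{\rm sc})},\ d\varepsilon_{\rm sc}^2/\varepsilon^2\}$; see also [20]. These proofs hide a random code behind adversarial score errors. The bounds vanish for exact scores and never exceed $O(d)$. Our bounds hold with exact scores and diverge as $\varepsilon\to0$.

**Borrowed techniques.** Lemma A.2 ends with the averaging argument behind the van Trees inequality [6]. The extremal problem underlying Lemma A.8 resembles Gorin's problem on logarithmic derivatives of polynomials, solved by Danchenko [5]. Our sampler uses the score to choose a sign, as in the Barker proposal [13]. It also draws on deconvolution by imaginary Gaussian noise [17] and on twicing kernels [18].

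## 2 Preliminaries and Setup

**SDE considered and its rescaling.** The forward OU process is $x(t)=e^{-t}y+\sqrt{1-e^{-2t}}\,G$, with $y\sim p_{\rm data}$ and $G\sim\mathcal N(0,I_d)$. As in [9], we work with $e^tx(t)$, which changes neither KL nor total variation (TV). Its law and score are
$$q_v=p_{\rm data}*\mathcal N(0,vI_d),\qquad s_v=\nabla\log q_v,\qquad v=e^{2t}-1 .$$
Generation runs from $v_K=e^{2T}-1$ to $v_0=e^{2\delta}-1$. We set $\Lambda=\log(v_K/v_0)$, so that $\Lambda\asymp T+\log(1/\delta)$ when $T\ge1$ and $\delta\le1/2$.

**Definition 2.1.** A *memoryless sampler* consists of a grid $v_0<\dots<v_K$ and Markov kernels $P_k(\cdot\mid x,s)$ on $\mathbb R^d$, none of which depend on $p_{\rm data}$. It iterates
$$X_{k-1}\sim P_k\big(\cdot\mid X_k,\ s_{v_k}(X_k)\big).$$
Its *discretization error* is
$$\sup_{p_{\rm data}}\ \max_k\ \mathrm{TV}\big(\mathrm{Law}(X_k),q_{v_k}\big),$$
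where $X_K\sim q_{v_K}$ and $p_{\rm data}$ ranges over distributions with finite second moment. We write $K^*(d,\Lambda,\varepsilon)$ for the least $K$ that allows error at most $\varepsilon$.

This class contains DDPM, DDIM and the algorithm of [9], with any schedule, clipping rule or state-dependent noise. The proof in [9] bounds a KL divergence between joint laws of all the iterates. By Pinsker's inequality, it gives $K^*\lesssim d\Lambda^{3/2}/\varepsilon$. Some condition on the intermediate iterates is needed to exclude memory, since a kernel could otherwise store its history in the digits of its state.

**Assumptions.** Our lower bounds give the sampler exact scores and an exact initialization. For the KL upper bound we use the assumptions of [9].

**Assumption 2.1.** The score estimates satisfy $\sum_k(v_k-v_{k-1})\,\mathbb E_{q_{v_k}}\|\hat s_{v_k}-s_{v_k}\|^2\le2T\varepsilon_{\rm score}^2$.

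**Assumption 2.2.** $m_2=\mathbb E\|y\|^2<\infty$.

Assumption 2.1 follows from its OU version in [9], imposed on the same grid, because $v_k-v_{k-1}\le2(t_k-t_{k-1})e^{2t_k}$.

### 2.1 Notations

Throughout, $N=\log(1/\varepsilon)$. The standard Gaussian density is $\gamma$, and $G\sim\gamma$ is independent of everything else. The letters $c,C$ denote positive absolute constants that may change between lines. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. For a measure $\nu$ we write $\nu(F)=\int F\,d\nu$ and $\hat\nu(\omega)=\int e^{i\omega\cdot u}\nu(du)$.

## 3 Main Results

**Theorem 3.1 (Lower bounds).** *Consider a memoryless sampler with $K$ steps.*

*(a) If $d\ge C$ and its discretization error over Gaussian data is at most $d^{-5}$, then $K\ge c\,d\Lambda$.*

*(b) If its discretization error is at most $\varepsilon$ and $N\ge C\log(2d)$, then*
$$K\ \ge\ c\,\Lambda\,\max\left\{d\left(\frac{N}{\log(dN)}\right)^{1/3},\ \frac{N(\log N)^2}{\log\log N}\right\}.$$

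The proof is in Appendix A. Part (a) rules out every guarantee of the form $K=O(d^{1-a}\varepsilon^{-b})$ with $b<a/5$. Part (b) shows that the costs of dimension and accuracy do not simply add. Its hard instances are isotropic Gaussian densities multiplied by $1+a\cos(\xi\cdot y+\phi)$, with $a\le\varepsilon^{1/4}$. They are strongly log-concave with condition number at most $2$.

To show that these bounds are sharp, we construct a sampler. Set
$$M=\lceil7N\rceil,\quad \Omega=\log M,\quad r=\sqrt{8M},\quad b=\frac1{100\,\Omega},\quad h_*=\frac{\log\Omega}{8000\,dM\Omega^2}.$$
Take $K=\lceil\Lambda/h_*\rceil$ and $h=1-e^{-\Lambda/K}$. Define
$$\lambda(\omega)=\mathbb E\cosh\big(r\sqrt h\,\|G\|\,\omega\big),\qquad\psi(\omega)=1-\big(1-e^{-b\omega^2}\big)^M,$$
$$m(\rho)=-\frac2\pi\int_0^\infty\frac{(\lambda(\omega)-1)\psi(\omega)}{\omega}\sin(\rho\omega)\,d\omega,\qquad S(\rho)=e^{-\rho}\int_\rho^\infty e^t|m(t)|\,dt .$$
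Then $-S'=S+|m|$, and Lemma B.1 shows that $S(0)\le1$. Let $\kappa=(S-m)/(S+|m|)\in[-1,1]$, with $0/0=0$. Let $\mathrm{clip}$ denote projection onto $[-\frac12,\frac12]$.

> **Algorithm 1.** Use the grid $v_{k-1}=(1-h)v_k$. For $k=K,\dots,1$:
> 1. Draw a uniform unit vector $\mathbf e$.
> 2. Independently draw $\rho\ge0$ with $\Pr(\rho>t)=S(t)$ for all $t\ge0$.
> 3. Draw $\sigma\in\{-1,1\}$ with mean $\kappa(\rho)\,\mathrm{clip}\big(\sqrt{v_k}\ \mathbf e\cdot\hat s_{v_k}(X_k)/r\big)$.
> 4. Set $X_{k-1}=X_k+\sigma\rho\sqrt{v_k}\,\mathbf e/r$.

**Theorem 3.2 (Matching example).** *Let $\Lambda\ge1$ and $N\ge\max\{C,\log(d\Lambda)\}$. Algorithm 1 has discretization error at most $\varepsilon$, and*
$$K\lesssim d\,\Lambda\,\frac{N(\log N)^2}{\log\log N}.$$
*Suppose also that Assumptions 2.1 and 2.2 hold and $\delta\le1\le T$. Initialize from $\mathcal N(0,v_KI_d)$, and with probability $\varepsilon^5$ replace the output by a fresh sample from this Gaussian. The resulting law $\hat q$ satisfies*
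$$\mathrm{KL}(q_{v_0}\|\hat q)\lesssim(d+m_2)e^{-2T}+\varepsilon^2+(\log N)^2\,T\varepsilon_{\rm score}^2 .$$

The proof is in Appendix B. Compared with [9], the score term carries an extra factor $(\log\log(1/\varepsilon))^2$. The two theorems combine as follows.

**Corollary 3.3.** *(i) For fixed $d$ and $\Lambda\ge1$, and all sufficiently small $\varepsilon$,*
$$K^*(d,\Lambda,\varepsilon)=\Theta_d\!\left(\Lambda\,\frac{N(\log N)^2}{\log\log N}\right).$$
*Hence the least discretization error with at most $K$ steps is $\exp\big(-\Theta_{d,\Lambda}(K\log\log K/\log^2K)\big)$.*

*(ii) For fixed $p\ge5$, large $d$ and $1\le\Lambda\le d$,*
$$c\,d\Lambda\le K^*(d,\Lambda,d^{-p})\le C_p\,d\Lambda\log d\,(\log\log d)^2 .$$

## 4 Proof Sketch

**Accuracy forces an affine kernel.** It suffices to bound the variance $h$ removed by one step. Averaging over the location of the data makes the law of the increment $U$ depend only on the negative score $Z$ (Lemma A.1). We then perturb a Gaussian by a small cosine wave. This shows that
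$$A(\omega,\theta)=\mathbb E\,e^{i\omega\cdot U+i\theta\cdot Z+\theta\cdot\theta/2}$$
nearly solves $A-(\theta-\omega)\cdot\nabla_\theta A=e^{h\|\omega\|^2/2}$ (Lemma A.3). Up to a constant, this is Euler's equation for functions that are homogeneous of degree one about $\omega$. Its analytic solutions are affine in $\theta$.

**The obstruction from dimension.** For an affine kernel, $\mathbb E(U\cdot Z)^2=\mathbb E\|U\|^2$. Removing variance $h$ requires $\mathbb E\|U\|^2+2\mathbb E[U\cdot Z]=-hd$. Therefore
$$0\le\mathbb E(1+U\cdot Z)^2=1-hd .$$
Inserting the weight $(U\cdot Z)^{2j}$ gives stronger inequalities, but these do not see short increments. We combine the inequalities for $j\le n$ through a polynomial partition of unity of degree $n^3$. This yields $hd\lesssim1/n$ (Lemma A.6), and error $\varepsilon$ allows degrees up to about $N/\log(dN)$.

**The obstruction from accuracy.** Scores of size $r\asymp\sqrt N$ occur with probability much larger than $\varepsilon$. Using them, we express $e^{hr^2\omega^2/2}$ on $[-1,1]$ through two characteristic functions, up to error $e^{-cN}$. Positivity forces exponential tails, so this identity continues analytically up to frequency $W\asymp\log N$. Characteristic functions are bounded, which gives $e^{hr^2W^2/2}\lesssim W$ (Lemma A.8).

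**The matching example.** Since $q\,s=\nabla q$, an affine kernel acts on every distribution through the same Fourier multiplier. We choose the multiplier to imitate backward heat flow, cut off at frequency of order $r\log N$. The step size at which our kernel remains nonnegative matches the second obstruction.

## 5 Conclusion

We identified the best possible dependence on each of $d$, $\delta$ and $\varepsilon$ for memoryless samplers that follow the forward marginals to high accuracy. The joint dependence remains open. When $N\le d$, our bounds on $K^*/\Lambda$ are $dN^{1/3}$ and $dN$, up to logarithms. The lower bounds do not cover samplers that are accurate only at their output, or that evaluate the score away from the current point and time. Algorithm 1 serves to prove sharpness, and its constants are not practical.

## A Proof of Theorem 3.1

### A.1 Reducing to a translation invariant step

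We rescale space so that the step under study starts at variance $1/4$. For $0<h<1/4$, call a kernel $P$ an *$h$-step* if, for every data distribution,
$$X\sim q_{1/4},\quad Y\sim P(\cdot\mid X,s_{1/4}(X))\quad\Longrightarrow\quad\mathrm{TV}(\mathrm{Law}(Y),q_{1/4-h})\le2\varepsilon .$$
Forward noising turns an $h$-step into an $h'$-step for every $h'\in(0,h)$. We may therefore decrease $h$ whenever convenient. Throughout this appendix, $N$ exceeds a large absolute constant.

Given $P$, define a kernel $Q(\cdot\mid z)$ as the law of $Y-X$, where $X\sim\gamma$ and $Y\sim P(\cdot\mid X,-X-z)$. Call a positive smooth density $f$ *admissible* if, for every $\mu\in\mathbb R^d$, there is a data distribution $p^\mu$ with
$$p^\mu*\mathcal N(0,I/4)\ \propto\ \gamma(x)f(x-\mu).$$

**Lemma A.1.** *Let $P$ be an $h$-step and $f$ be admissible. Draw $W\sim f$ and $U\sim Q(\cdot\mid-\nabla\log f(W))$. Then the law of $W+U$ is within $2\varepsilon$ in TV of a probability law with characteristic function $e^{h\|\omega\|^2/2}\hat f(\omega)$. Only the accuracy of $P$ on the distributions $p^\mu$ is used.*

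*Proof.* Let $X\sim\gamma$ be independent of $W$, and put $\mu=X-W$. Given $\mu$, the law of $X$ is $p^\mu*\mathcal N(0,I/4)$, whose score at $X$ is $-X+\nabla\log f(W)$. If $Y$ is the output of $P$, then $Y-\mu=W+(Y-X)$ has the law of $W+U$.

Given $\mu$, draw $Y^*\sim p^\mu*\mathcal N(0,(1/4-h)I)$. The laws of $Y-\mu$ and $Y^*-\mu$ are within $2\varepsilon$. Moreover, $Y^*-\mu+\sqrt h\,G$ has the law of $X-\mu=W$. This identifies the characteristic function of $Y^*-\mu$. ∎

### A.2 Bounding the step size for Gaussian data

**Lemma A.2.** *If $P$ is an $h$-step for Gaussian data, then $hd\lesssim1+d^2N\sqrt\varepsilon$.*

*Proof.* Let $I/2\preceq B\preceq2I$. The density $f=\mathcal N(0,B^{-1})$ is admissible with Gaussian $p^\mu$, because $(I+B)^{-1}\succeq I/3$. Its negative score $z=BW$ has law $\mathcal N(0,B)$, whose density we call $\gamma_B$. By Lemma A.1, $W+U$ is within $2\varepsilon$ of $\mathcal N(0,B^{-1}-hI)$.

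Gaussian tail bounds give $\Pr(|U_i|>4\sqrt N)\le6\varepsilon$. Replace each $U_i$ by $U_i\mathbf 1\{|U_i|\le4\sqrt N\}$. The conditional law of $U$ given $z$ still does not depend on $B$.

Each pair of coordinates of $W+U$ can now be coupled with its Gaussian counterpart outside an event of probability $14\varepsilon$. Each of these variables is bounded by $4\sqrt N$ plus the modulus of a centered Gaussian of variance at most $2$. The second moments therefore differ by $O(N\varepsilon)$, which gives
$$\mathbb E[U_iU_j+W_iU_j+U_iW_j]+h\delta_{ij}=O(N\varepsilon).$$
Since $W_i\gamma_B=-\partial_i\gamma_B$, this says that $L_{ij}(\gamma_B)=O(N\varepsilon)$, where
$$L_{ij}(g)=\int\mathbb E\big[(U_iU_j+h\delta_{ij})g-U_j\partial_ig-U_i\partial_jg\ \big|\ z\big]\,dz .$$
This linear functional satisfies $|L_{ij}(g)|\lesssim N(\|g\|_1+\|\partial_ig\|_1+\|\partial_jg\|_1)$.

Take $B=\beta I+t(e_ie_j^\top+e_je_i^\top)$ with $\beta\in[1,3/2]$ and $0\le t\le\sqrt\varepsilon$. Then $\partial_t\gamma_B=\partial_i\partial_j\gamma_B$, and coordinate derivatives of $\gamma_B$ of order at most five have $L^1$ norm $O(1)$. Comparing $t=\sqrt\varepsilon$ with $t=0$ gives $L_{ij}(\partial_i\partial_j\gamma_{\beta I})=O(N\sqrt\varepsilon)$.

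Since $z_iz_j\gamma_{\beta I}=\beta^2\partial_i\partial_j\gamma_{\beta I}+\beta\delta_{ij}\gamma_{\beta I}$, the same bound holds for $L_{ij}(z_iz_j\gamma_{\beta I})$. Summing over $i$ and $j$,
$$\mathbb E_{\beta I}\big[(U\cdot z)^2+h\|z\|^2+2(U\cdot z)(\|z\|^2/\beta-d-1)\big]=O(d^2N\sqrt\varepsilon).$$

Average over $\beta$ with density $\varpi(\beta)\propto(\beta-1)^2(3/2-\beta)^2$. Use $(\|z\|^2/\beta-d)\gamma_{\beta I}=2\beta\,\partial_\beta\gamma_{\beta I}$ and integrate by parts in $\beta$. With $V=1+2(\beta\varpi)'/\varpi$, we obtain
$$\mathbb E\big[(U\cdot z)^2-2(U\cdot z)V\big]+hd\,\mathbb E\beta=O(d^2N\sqrt\varepsilon).$$
The first expectation is at least $-\mathbb EV^2$, which is a finite absolute constant. ∎

### A.3 Showing that an accurate kernel is almost affine

From now on $P$ is an $h$-step, $Z\sim\gamma$ and $U\sim Q(\cdot\mid Z)$. Define
$$A(\omega,\theta)=\mathbb E\,e^{i\omega\cdot U+i\theta\cdot Z+\theta\cdot\theta/2},\qquad\Delta(\omega,\theta)=A-(\theta-\omega)\cdot\nabla_\theta A-e^{h\,\omega\cdot\omega/2}.$$

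**Lemma A.3.** *For real $\omega,\theta$ of norm at most $\sqrt N/2$, we have $|\Delta(\omega,\theta)|\le\varepsilon^{1/4}$.*

*Proof.* Put $\xi=\theta-\omega$ and $\varrho(w)=\cos(\xi\cdot w+\phi)$. Let $f\propto\gamma\,(1+\eta\varrho)$, with $0\le\eta\le\sqrt\varepsilon$.

We first check admissibility. For a suitable phase $\phi'$, the function $\gamma(x)f(x-\mu)$ is proportional to
$$\mathcal N(x;\mu/2,I/2)\,\big[1+\eta\cos(\xi\cdot(x-\mu/2)+\phi')\big].$$
This is the convolution of $\mathcal N(0,I/4)$ with
$$\mathcal N(y;\mu/2,I/4)\,\big[1+\eta e^{\|\xi\|^2/4}\cos(2\xi\cdot(y-\mu/2)+\phi')\big].$$
The last function is positive, since $\eta e^{\|\xi\|^2/4}\le\varepsilon^{1/4}$. The Hessian of its negative logarithm is $4I+O(N\varepsilon^{1/4})$.

Write
$$\Gamma(z)=\int e^{i\omega\cdot u}Q(du\mid z),\qquad g_\eta(w)=\gamma(w)(1+\eta\varrho(w))e^{i\omega\cdot w},\qquad T_\eta(w)=w-\frac{\eta\nabla\varrho(w)}{1+\eta\varrho(w)}.$$
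The normalizing constant of $f$ is at most $2$, so Lemma A.1 gives
$$\Big|\int\Gamma(T_\eta w)\,g_\eta(w)\,dw-e^{h\|\omega\|^2/2}\int g_\eta\Big|\le8\varepsilon. \tag{1}$$

We know only that $\Gamma$ is measurable with $|\Gamma|\le1$, so we change variables before differentiating. Choose coordinates with $\xi$ on the first axis. Then $T_\eta$ moves only the first coordinate, and both $T_\eta-\mathrm{id}$ and its spatial derivative are $O(N\eta)\le1/2$. Hence $T_\eta$ is invertible, and the derivatives of $T_\eta^{-1}-\mathrm{id}$ in $(z_1,\eta)$ of order at most three are bounded by $N^C$.

The first integral in (1) equals $\int\Gamma\tilde g_\eta$, where $\tilde g_\eta=(g_\eta\circ T_\eta^{-1})\det\nabla T_\eta^{-1}$. This function satisfies
$$\partial_\eta\tilde g_\eta\big|_{\eta=0}=\varrho g_0+\operatorname{div}(g_0\nabla\varrho),\qquad|\partial_\eta^2\tilde g_\eta(z)|\le N^C(1+z_1^2)e^{|z_1|}\gamma(z).$$
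The second integral in (1) is affine in $\eta$. Comparing $\eta=\sqrt\varepsilon$ with $\eta=0$ gives
$$\Big|\int\Gamma\,\big[\varrho g_0+\operatorname{div}(g_0\nabla\varrho)\big]-e^{h\|\omega\|^2/2}\int\varrho g_0\Big|\le N^C\sqrt\varepsilon .$$

By combining two phases, we may take $\varrho=e^{i\xi\cdot z}$ in this estimate. The bracket becomes $\gamma(z)e^{i\theta\cdot z}[1-\xi\cdot(\theta+iz)]$, and $\int\varrho g_0=e^{-\|\theta\|^2/2}$. Multiplying by $e^{\|\theta\|^2/2}\le\varepsilon^{-1/8}$ yields $|\Delta|\le N^C\varepsilon^{3/8}\le\varepsilon^{1/4}$. ∎

We extend such estimates to complex arguments with a standard fact.

**Lemma A.4.** *Let $g$ be holomorphic on the unit disc with $|g|\le b_1$, and suppose $|g|\le b_0\le b_1$ on $(-1,1)$. Then $|g(z)|\le\sqrt{b_0b_1}$ for $|z|\le2/5$.*

*Proof.* In either half-disc, the harmonic measure of the diameter at $z$ is
$$1-\frac2\pi\Big|\arg\frac{1+z}{1-z}\Big|\ \ge\ 1-\frac4\pi\arctan|z|\ \ge\ \frac12 .$$
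Apply the maximum principle to the subharmonic function $\log|g|$. This is the two-constants theorem [14]. ∎

### A.4 Bounding the step size through higher moments

Let $R=2(\sqrt d+\sqrt{2N})$. Lemma A.1 with $f=\gamma$ and Gaussian concentration give $\Pr(\|U\|>R)\le4\varepsilon$. In this subsection only, we replace $U$ by $U\mathbf 1\{\|U\|\le R\}$. By Cauchy–Schwarz this changes $\Delta$ by $O(\sqrt\varepsilon)$ on the real unit ball, so $|\Delta|\le2\varepsilon^{1/4}$ there.

For a polynomial $\Phi$, let $|\Phi|_1$ be the sum of the absolute values of its coefficients.

**Lemma A.5.** *Let $\Phi(u,z)$ and $F(u)$ be polynomials of degree at most $k$, where $1\le k\le N$. Put $\Phi_0(u)=\mathbb E\Phi(u,G)$ and $\Phi_1(u)=\mathbb E[G\,\Phi(u,G)]$. Then*
$$\big|\mathbb E\Phi(U,Z)-\mathbb E[\Phi_0(U)+\Phi_1(U)\cdot Z]\big|\le\varepsilon^{1/8}(dN)^{Ck}|\Phi|_1, \tag{2}$$
$$\big|\mathbb E[F(U)+\nabla F(U)\cdot Z]-\mathbb EF(i\sqrt h\,G)\big|\le\varepsilon^{1/8}(dN)^{Ck}|F|_1. \tag{3}$$

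*Proof.* For $(\omega,\theta)$ in the real unit ball, $t\mapsto\Delta(t\omega,t\theta)$ is entire and bounded by $C$ on $|t|\le1/R$. By Lemma A.4 and Cauchy's estimate, the homogeneous Taylor term of $\Delta$ of degree $j$ is at most $C\varepsilon^{1/8}(3R)^j$ on that ball. By polarization, every partial derivative of $\Delta$ at $0$ of order at most $k$ is bounded by
$$\eta_k=C\varepsilon^{1/8}(3Rk)^k .$$

Let $a_{\alpha\beta}=\mathbb E[U^\alpha\mathrm{He}_\beta(Z)]$, where $\mathrm{He}_\beta$ are the monic Hermite polynomials. Then $A=\sum a_{\alpha\beta}(i\omega)^\alpha(i\theta)^\beta/(\alpha!\,\beta!)$. For $|\alpha|+|\beta|\le k$, the derivative bound reads
$$\Big|(1-|\beta|)a_{\alpha\beta}+\sum_j\alpha_j\,a_{\alpha-e_j,\beta+e_j}-\mathbf 1_{\beta=0}\,\mathbb E(i\sqrt h\,G)^\alpha\Big|\le\eta_k .$$
The case $\beta=0$ gives (3).

For $|\beta|\ge2$, induction on $|\alpha|$ gives $|a_{\alpha\beta}|\le(|\alpha|+1)!\,\eta_k$. Expand $\Phi$ in the basis $u^\alpha\mathrm{He}_\beta(z)$, which increases the coefficient sum by at most a factor $k!$. The terms with $|\beta|\le1$ sum to $\Phi_0(u)+\Phi_1(u)\cdot z$, and (2) follows. ∎

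**Lemma A.6.** *If $N\ge C\log(2d)$, then $hd\lesssim(\log(dN)/N)^{1/3}$.*

*Proof.* Assume first that $h\le1/d$. Let
$$n=\big\lfloor(c_0N/\log(dN))^{1/3}\big\rfloor,\qquad\ell=n^3 .$$
Every polynomial in $(u,z)$ used below has degree $O(\ell)$ and coefficient sum at most $(dN)^{C\ell}$. We fix the absolute constant $c_0$ so small that each resulting error in Lemma A.5 is at most $\eta=\varepsilon^{1/10}$. The hypothesis on $N$ then makes $n$ larger than any required constant.

*Two moment inequalities.* Write $y=\|U\|^2$ and $J=-U\cdot Z$. For a polynomial $F$ in one variable, (3) gives
$$\big|\mathbb EF(y)-2\mathbb E[F'(y)J]-\mathbb EF(-h\|G\|^2)\big|\le\eta. \tag{4}$$
Next let $f(y)=y^jg(y)$, where $g$ is a polynomial that is nonnegative on $[0,\infty)$. For $a>0$, the polynomial
$$\Phi(u,z)=\frac{g(\|u\|^2)\,(u\cdot z)^{2j}\,\big(a(2j+1)\pm u\cdot z\big)^2}{a(2j+1)^2\,(2j-1)!!}$$
is nonnegative. Gaussian moments give
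$$\Phi_0(u)=f(\|u\|^2)\Big(a+\frac{\|u\|^2}{a(2j+1)}\Big),\qquad\Phi_1(u)=\pm2f(\|u\|^2)\,u .$$
So (2) implies
$$2\,|\mathbb E[f(y)J]|\le\mathbb E\Big[f(y)\Big(a+\frac{y}{a(2j+1)}\Big)\Big]+\eta. \tag{5}$$

*Tails of $y$.* Let $\mu_j=\mathbb Ey^j$. Apply (4) with $F=y^{j+1}$, and (5) with $g=1$ and $a=2$. Since $h^{j+1}\mathbb E\|G\|^{2j+2}\le(2j+1)!!\le(j+1)^{j+1}$, we get
$$\mu_{j+1}\le2(j+1)\mu_j+\tfrac12\mu_{j+1}+(j+1)^{j+1}+\tfrac12\qquad(0\le j\le\ell).$$
By induction, $\mu_j\le(8j)^j$ for $j\le\ell+1$. Set $L=64\ell$ and $\tau(y)=(4y/L)^\ell$. Then
$$\mathbb E[\tau(y)(1+y)]\lesssim\ell\,2^{-\ell}. \tag{6}$$

*A partition of unity.* Put $m=n^2$ and
$$\varphi(y)=1-\prod_{k=1}^{m-1}\Big(1-\frac y{L\sin^2(k\pi/m)}\Big).$$
At $y=L\sin^2x$, the product equals the Fejér kernel $(\sin(mx)/(m\sin x))^2$. Hence $\varphi(0)=0$ and $0\le\varphi\le1$ on $[0,L]$.

If $y\le L\sin^2(\pi/m)$, all factors lie in $[0,1]$, so $\varphi\ge m^2y/(\pi^2L)$. For larger $y\le L$ we have $m|\sin x|\ge2$, so $\varphi\ge3/4$. Thus
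$$\frac y{\varphi(y)}\le\frac{4y}3+\frac{64\pi^2}n\qquad(0<y\le L). \tag{7}$$
For $y\ge L$, the identity $\prod_k\sin^2(k\pi/m)=m^2/4^{m-1}$ gives $|1-\varphi|\le(4y/L)^{m-1}$. It follows that $|\varphi|+|1-\varphi|\le(4y/L)^m$ there.

For $0\le j\le n$, define
$$w_j=\binom nj\varphi^j(1-\varphi)^{n-j}.$$
These polynomials sum to $1$ and are nonnegative on $[0,L]$. On $[L,\infty)$ they satisfy $\sum_j|w_j|\le\tau$. Therefore $w_j+\tau$ is nonnegative on $[0,\infty)$, and it is divisible by $y^j$. On $(0,L]$ we also have
$$\sum_j\frac{w_j}{2j+1}\le\sum_j\frac{w_j}{j+1}\le\frac1{(n+1)\varphi}. \tag{8}$$

*Combining the bounds.* Write $1=\sum_j(w_j+\tau)-(n+1)\tau$ and take $a=2/n$. Apply (5) to each $w_j+\tau$ with index $j$, and to $\tau$ with index $0$. Using (6), (7) and (8),
$$2\mathbb EJ\le\frac2n+\mathbb E\Big[\frac y{2\varphi(y)};\,0<y\le L\Big]+Cn^2\,\mathbb E[\tau(y)(1+y)]+Cn\eta\le\mathbb Ey+\frac Cn .$$
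Equation (4) with $F=y$ gives $hd\le2\mathbb EJ-\mathbb Ey+\eta$, so $hd\le C/n<1$.

If originally $h>1/d$, we could decrease it to $1/d$ before truncating $U$, and the last inequality would be a contradiction. ∎

### A.5 Bounding the step size through analytic continuation

Here $U$ is untruncated. Set $r_0=\sqrt N/40$ and $H=hr_0^2$.

**Lemma A.7.** *There are probability measures $\nu_\pm$ on $\mathbb R$ such that*
$$\Psi(\omega)=\frac{1+i\omega}2\,\hat\nu_+(\omega)+\frac{1-i\omega}2\,\hat\nu_-(\omega)-e^{H\omega^2/2}$$
*satisfies $|\Psi|\le e^{-N/12}$ on $[-1,1]$.*

*Proof.* Restrict both arguments of $A$ to the first coordinate axis, and fix a real $\omega$ with $|\omega|\le r_0$. The function $\theta\mapsto A(\omega,\theta)$ is entire, with $|A|\le e^{|\theta|^2/2}$. By Cauchy's estimate, $|\Delta|\le e^{N/16}$ on $|\theta|\le\sqrt N/4$. Lemmas A.3 and A.4 then give $|\Delta|\le e^{-3N/32}$ on $|\theta|\le4r_0$.

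Now $\partial_\theta\Delta=-(\theta-\omega)\partial_\theta^2A$. Cauchy's estimate on $|\theta|=2r_0$ and the maximum principle give $|\partial_\theta^2A|\le e^{-3N/32}/(2r_0^2)$ on $|\theta|\le2r_0$. Thus $A$ is within $e^{-3N/32}$ of an affine function on $|\theta|\le r_0$. Interpolating at $\theta=\mp ir_0$,
$$A(\omega,\omega)=\frac{1+i\omega/r_0}2A(\omega,-ir_0)+\frac{1-i\omega/r_0}2A(\omega,ir_0)+O(e^{-3N/32}).$$
The left side equals $e^{h\omega^2/2}+\Delta(\omega,\omega)$. On the right,
$$A(\omega,\mp ir_0)=\mathbb E\big[e^{i\omega U_1}e^{\pm r_0Z_1-r_0^2/2}\big].$$
Let $\nu_\pm$ be the laws of $r_0U_1$ under these two changes of measure, and rescale $\omega$ by $r_0$. ∎

**Lemma A.8.** *We have $h\lesssim\dfrac{\log\log N}{N(\log N)^2}$.*

*Proof.* Assume first that $H\le1$. Let $D=\lfloor N/20\rfloor$, so that $3^De^{-N/12}\le1$.

*Exponential tails.* For an integer $1\le j\le D$ and $0\le t\le1/(2j)$, put $F(u)=(2-\cos tu)^j$. This trigonometric polynomial has frequencies in $[-1,1]$ and absolute coefficient sum $3^j$. Applying Lemma A.7 at each frequency,
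$$\tfrac12\nu_+(F+F')+\tfrac12\nu_-(F-F')\le\mathbb E|F(i\sqrt H\,G_1)|+1 .$$
We have $|F'|\le F/2$ on $\mathbb R$, and $|F(iu)|\le e^{|u|/2}$ for real $u$. Hence $\nu_\pm(F)\le C$.

If $|u|\ge4\pi j$, then $\cos tu\le0$ for at least a third of the values $t\in[0,1/(2j)]$, and for those values $F(u)\ge2^j$. Averaging over $t$ gives
$$\nu_\pm(|u|\ge4\pi j)\le C2^{-j}\qquad(1\le j\le D). \tag{9}$$

*Continuation along a strip.* Restrict $\nu_\pm$ to $\{|u|<4\pi D\}$, and let $\Psi_D$ be the corresponding version of $\Psi$. Put $a=1/20$. Since $e^{4\pi a}<2$, (9) bounds the Fourier transforms of the restricted measures by $C$ on $|\mathrm{Im}\,\omega|\le a$. Therefore
$$g(\omega)=\frac{e^{-H\omega^2/2}\,\Psi_D(\omega)}{\omega+i}$$
satisfies $|g|\le C_1$ on this strip and $|g|\le C_12^{-D}$ on $[-1,1]$, for an absolute constant $C_1$.

Lemma A.4 gives $|g|\le C_12^{-D/2}$ on $|\omega|\le a/4$. Suppose that $|g|\le C_1\zeta$ on the disc of radius $a/4$ about a real point $x$. Hadamard's three-circles theorem, with radii $a/4$, $a/2$ and $a$, gives $|g|\le C_1\sqrt\zeta$ on the disc of radius $a/4$ about $x+a/4$. After $j=\lfloor\frac12\log_2D\rfloor$ repetitions we reach $W=ja/4\asymp\log N$, where
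$$|g(W)|\le C_12^{-\sqrt D/2}.$$

For large $N$ this implies $|e^{-HW^2/2}\Psi_D(W)|\le1/2$. The two Fourier transforms have modulus at most $1$ at $W$, so
$$e^{HW^2/2}\le2\sqrt{1+W^2}.$$
Thus $H\le C\log\log N/(\log N)^2<1$. If originally $H>1$, decreasing $h$ until $H=1$ would contradict this bound. ∎

### A.6 Proving Theorem 3.1

*Proof.* Suppose the laws of $X_k$ and $X_{k-1}$ are within $\varepsilon$ of $q_{v_k}$ and $q_{v_{k-1}}$. Markov kernels contract TV, so the $k$th transition maps $q_{v_k}$ to within $2\varepsilon$ of $q_{v_{k-1}}$. After rescaling space by $(4v_k)^{-1/2}$, it is an $h_k$-step with $4h_k=1-v_{k-1}/v_k$.

For (a), apply Lemma A.2 with $\varepsilon=d^{-5}$. For (b), apply Lemmas A.6 and A.8. In each case the resulting bound is below $1/8$, so
$$\Lambda=\sum_k\log\frac1{1-4h_k}\le8K\max_kh_k .$$
Substituting the bounds on $h_k$ proves the theorem. ∎

## B Proof of Theorem 3.2

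We use the parameters of Algorithm 1. In this appendix,
$$H=hr^2d\le\frac{\log\Omega}{1000\,\Omega^2}.$$
For large $M$ we have $H\le b/2$.

### B.1 Showing that the kernel is well defined

**Lemma B.1.** *For $M\ge C$ we have $S(0)\le1$. Moreover, for real $\omega$,*
$$-\omega\int_0^\infty m(\rho)\sin(\rho\omega)\,d\rho=(\lambda(\omega)-1)\psi(\omega). \tag{10}$$

*Proof.* Since $\mathbb E\|G\|^{2k}\le d^k(2k-1)!!$, every complex $\omega$ satisfies
$$|\lambda(\omega)-1|\le e^{H|\omega|^2/2}-1\le\tfrac12H|\omega|^2e^{H|\omega|^2/2}.$$
So $\chi=(\lambda-1)\psi/\omega$ is odd and entire, with Gaussian decay in horizontal strips. We have $m(\rho)=\frac i\pi\int_{\mathbb R}\chi(\omega)e^{i\rho\omega}d\omega$, and Fourier inversion gives (10).

Shift the contour to $\mathrm{Im}\,\omega=2$. Cauchy–Schwarz and Plancherel's theorem give
$$S(0)\le2^{-1/2}\|e^{2\rho}m\|_{L^2}\le\|\chi(\cdot+2i)\|_{L^2}.$$

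Let $\omega=x+2i$ and $\zeta=e^{-b\omega^2}$. Then $|\zeta|=e^{-b(x^2-4)}\le e^{0.04}$, and $\zeta$ has argument $-4bx$.

- If $|\zeta|\ge1/M$, then $x^2\le4+100\Omega^2$, so $|4bx|\le0.41$. Hence $|1-\zeta|\le1$ and $|\psi|\le2$.
- If $|\zeta|\le1/M$, then $|\psi|\le e^{M|\zeta|}-1\le2M|\zeta|\le2$.

For $|x|\le20\Omega$, these bounds give $|\chi|\lesssim H\Omega\,e^{200H\Omega^2}\le H\Omega^{1.2}$. For $|x|\ge20\Omega$, we have $M|\zeta|\le2e^{-3bx^2/4}$, and so $|\chi|\lesssim H|x|e^{-bx^2/2}$. Therefore
$$S(0)\lesssim H\Omega^{1.7}\le\Omega^{-0.3}\log\Omega,$$
which tends to zero as $M\to\infty$. ∎

### B.2 Bounding the error of one step

**Lemma B.2.** *Let $P$ be the kernel of Algorithm 1 at $v_k=1$. With the exact score, it maps $q_1$ to within $e^{-M}$ of $q_{1-h}$ in TV. For all $x,s,s'$,*
$$\mathrm{KL}\big(P(\cdot\mid x,s)\,\|\,P(\cdot\mid x,s')\big)\le\min\Big\{\frac43,\ \frac{\|s-s'\|^2}{6Md}\Big\}. \tag{11}$$

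*Proof.* Signs with means $u,u'\in[-\frac12,\frac12]$ have KL divergence at most $(u-u')^2/(1-u'^2)\le\frac43(u-u')^2$. Averaging over $\rho$ and $\mathbf e$ proves (11).

*Removing the clipping.* Without clipping, the kernel becomes a signed kernel. By Tweedie's formula, $s_1(X)=-\mathbb E[G\mid X]$ for $X=y+G$. By Jensen's inequality, removing the clipping changes the output measure, in $L^1$ norm, by at most
$$\mathbb E\big(|\mathbf e\cdot s_1(X)|/r-\tfrac12\big)_+\le\mathbb E\big(|G_1|/r-\tfrac12\big)_+\le e^{-r^2/8}=e^{-M}.$$

*The Fourier multiplier.* Fix $\mathbf e$ and a frequency $\xi\in\mathbb R^d$, and put $\omega=\mathbf e\cdot\xi/r$. Since $\mathbb E[e^{i\xi\cdot X}s_1(X)]=-i\xi\,\hat q_1(\xi)$, the signed kernel multiplies $\hat q_1(\xi)$ by
$$1+\int_0^\infty(-S')\big[\cos\rho\omega-1+\kappa\,\omega\sin\rho\omega\big]d\rho=1-\omega\int_0^\infty m\sin\rho\omega\,d\rho .$$
Here we integrated by parts and used $-S'\kappa=S-m$. By (10), the multiplier equals $\lambda-(\lambda-1)(1-\psi)$.

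The average of $\lambda(\mathbf e\cdot\xi/r)$ over $\mathbf e$ is $\mathbb E\cosh(\sqrt h\,G\cdot\xi)=e^{h\|\xi\|^2/2}$. The first term therefore produces exactly $q_{1-h}$.

*The remainder.* For fixed $\mathbf e$, the second term produces a probability measure convolved with a signed measure on the line $\mathbb R\mathbf e$. Up to sign, the latter has Fourier transform
$$\big[(\lambda(t/r)-1)e^{-t^2/4}\big]\cdot\big[(1-e^{-bt^2/r^2})e^{-t^2/(4M)}\big]^M .$$
The density of $\mathcal N(0,1/2)$ shifted by $iu$ has $L^1$ norm $e^{u^2}$. So the first bracket is the transform of a function with $L^1$ norm at most $1+\mathbb Ee^{h\|G\|^2}\le3$.

The second bracket is the transform of a difference of two centered Gaussians, with variances $1/(2M)$ and $1/(2M)+2b/r^2$. Since $\|\partial_v\mathcal N(0,v)\|_1\le1/v$, this difference has norm at most $4Mb/r^2=b/2$.

The remainder thus has norm at most $3(b/2)^M\le e^{-M}$. Adding the clipping error and halving gives the TV bound. ∎

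### B.3 Proving Theorem 3.2

*Proof.* The bound on $K$ follows from its definition, and the hypotheses give $K\le\varepsilon^{-2}$. Let $p_k$ be the law of $X_k$ with exact scores and exact initialization. Lemma B.2, rescaled to each $v_k$, gives
$$\mathrm{TV}(p_k,q_{v_k})\le Ke^{-M}\le\varepsilon^5 .$$
This proves the first claim.

*Score error.* Let $\gamma_*=\mathcal N(0,v_KI_d)$. Let $\tilde p$ be the output law with estimated scores and initialization $\gamma_*$, before the final replacement. By convexity, $\mathrm{KL}(q_{v_K}\|\gamma_*)\le m_2/(2v_K)$.

Apply the KL chain rule and (11). Since (11) is bounded by $4/3$, replacing $p_k$ by $q_{v_k}$ costs at most $\frac43\varepsilon^5$ per step. Hence
$$\mathrm{KL}(p_0\|\tilde p)\le\frac{m_2}{2v_K}+\sum_k\frac{v_k\,\mathbb E_{q_{v_k}}\|\hat s_{v_k}-s_{v_k}\|^2}{6Md}+2\varepsilon^3\lesssim\frac{m_2}{v_K}+\Omega^2T\varepsilon_{\rm score}^2+\varepsilon^3. \tag{12}$$
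The last step uses $v_k-v_{k-1}=hv_k$ and $h\ge h_*/4$.

*Replacing $p_0$ by $q=q_{v_0}$.* Take densities with respect to a common dominating measure, and define
$$\mathsf d(f,g)=f\log(f/g)-f+g,\qquad D(f\|g)=\int\mathsf d(f,g).$$
The functional $D$ is jointly convex and homogeneous, hence subadditive. Put $\eta=\varepsilon^5$ and $a=\min(q,p_0)$. Since $\hat q=(1-\eta)\tilde p+\eta\gamma_*$,
$$\mathrm{KL}(q\|\hat q)\le D(a\|\tilde p)+D\big(q-(1-\eta)a\,\big\|\,\eta\gamma_*\big). \tag{13}$$

For the first term, where $a\ge\tilde p$ we have $\mathsf d(a,\tilde p)\le\mathsf d(p_0,\tilde p)$. Where $a<\tilde p$, the inequality $\log t\le t-1$ gives
$$\mathsf d(a,\tilde p)\le3\big(\sqrt a-\sqrt{\tilde p}\big)^2\le6\big(\sqrt{p_0}-\sqrt{\tilde p}\big)^2+6(p_0-a)\le6\,\mathsf d(p_0,\tilde p)+6(p_0-a).$$
Thus $D(a\|\tilde p)\le6\,\mathrm{KL}(p_0\|\tilde p)+6\eta$.

For the second term, the measure $q-(1-\eta)a$ is dominated by $q$ and has mass at most $2\eta$. Also $\log(q/\gamma_*)\le d\Lambda/2+\|x\|^2/(2v_K)$. This term is therefore at most
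$$\eta+2\eta\Big(\log\frac1\eta+\frac{d\Lambda}2\Big)+\frac{m_2+dv_0}{2v_K}\lesssim\varepsilon^2+(d+m_2)e^{-2T}.$$
Substituting these bounds and (12) into (13), with $\Omega\asymp\log N$, completes the proof. ∎
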